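# AVERAGE ACCURACY IS ENOUGH: OPTIMAL FIXED-POINT ITERATION WITH FUNCTION APPROXIMATION AND NO COVERAGE

Claude

*Autonomous unpublished manuscript*

## Abstract

A map that is nonexpansive in the maximum norm can be arbitrarily unstable in the mean-square norm that regression controls. We show that its fixed-point residual can nevertheless be made small under every sampling distribution $\mu$. Each query reveals one noisy coordinate of the map value, at a state drawn from $\mu$. If a class $\mathcal F$ describes the map's values, then $N$ queries give residual $O((\log|\mathcal F|/N)^{1/3})$ in $L^3(\mu)$, and hence in $L^2(\mu)$. The bound involves neither the number of states nor a coverage coefficient. In $L^3$ it is minimax optimal up to an absolute constant, and it equals the worst-case rate for estimating a single function in $\mathcal F$. For contractions we obtain the root-$N$ rate in $L^2$, up to a logarithm. We also determine the price of separating estimation from iteration: a solver that relies only on an estimator's mean-square guarantee has sample complexity $\Theta(\varepsilon^{-4})$, compared with $O(\varepsilon^{-3})$ for our method.

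## 1 Introduction

Many equilibrium and dynamic-programming equations have the form $x=T(x)$, with $T$ nonexpansive in the maximum norm. Anonymous (2026) showed that clipping each estimate of $T$ against the preceding reply gives residual $O(1/k)+M$ after $k$ steps, where $M$ is the largest error in any coordinate. This yields $\widetilde O(\varepsilon^{-3})$ noisy evaluations of the entire vector $T(x)$, which is nearly optimal in high dimension (see also Diakonikolas et al., 2026).

On a large state space, entire vectors are unavailable. One observes a few states and fits a model, which is accurate only on average. That weaker guarantee can leave the usual iterations with no control at all. Take two states, put all sampling mass on the first, and let $T(x)=(x_2,x_2)$. Suppose the estimates are exact at the first state and alternate between $0$ and $1$ at the second. Their mean-square error is zero, but the residual of Halpern iteration at the first state tends to one. This adapts an example of Xie & Jiang (2020, Appendix C).

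Analyses of fitted iteration exclude such examples by assuming that the data cover every state that influences the map. We ask: *how many samples are needed to solve a nonexpansive equation on the data distribution, with a general model class and no coverage assumption?*

Our answer starts from the final reply. If queries move slowly at every state, including unobserved ones, then all earlier map values lie in a shrinking tube around the map value at the output. The iteration succeeds whenever its forecasts stay near this tube. The tube is specified by one member of the model class, so a learner can pay for the complexity of the class once for the whole trajectory. This gives three contributions:

- **Optimal complexity with function approximation.** Residual $\varepsilon$ in $L^3(\mu)$ takes $\Theta((1+\sigma^2)\log|\mathcal F|/\varepsilon^3)$ scalar observations of variance at most $\sigma^2$, in the worst case over classes and distributions. The cubic exponent is necessary even for uniform $\mu$.
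- **The price of separate estimation.** Any estimator with root-mean-square error $\delta$ supports residual $O(1/k+\delta^{2/3})$. The resulting $\varepsilon^{-4}$ sample cost is optimal, without logarithmic factors, among solvers that use only this guarantee.
- **Lossless transfer in mean square.** With many more calls, but still a dimension-free number, the $L^2(\mu)$ residual approaches $\delta$ with coefficient one.

## 2 Related Work

**Stochastic and inexact fixed-point methods.** Guarantees for general nonexpansive maps control errors in the norm in which the map is nonexpansive (Bravo et al., 2019; Bravo & Contreras, 2026; Diakonikolas et al., 2026; Lee, 2026). Our closest predecessor is Anonymous (2026), from which we take the idea of coordinatewise clipping with an endpoint argument. Its bound uses the largest error over times and states. Lemma 1 needs only a time average, and measures errors relative to a tube rather than the true value.

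**Fitted dynamic programming.** Error propagation in fitted value iteration involves concentrability coefficients (Munos & Szepesvári, 2008). For undiscounted problems, Lee & Ryu (2025) bound policy loss using $\widetilde O(\varepsilon^{-4})$ samples under full coverage. Minimax methods control the Bellman residual directly, at a faster rate than ours, because one observed transition evaluates the operator at every candidate function (Antos et al., 2008; Xie & Jiang, 2020). Error averaging similarly exploits the form of the Bellman operator (Vieillard et al., 2020). Here the map is arbitrary and is observed only at the submitted query.

**Online forecasting.** Our learner uses defensive forecasting (Vovk et al., 2005), with tests in the spirit of multicalibration (Hébert-Johnson et al., 2018) and the quadratic factor of Catoni (2012). Online methods also solve self-referential prediction problems by returning randomized predictors or mixtures (Perdomo, 2025; Farina & Perdomo, 2026). Our main algorithm returns one function. The nested learners of Proposition 6 follow the time-scale structure of Dagan et al. (2024) and Peng & Rubinstein (2024).

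**Lower bounds.** Hidden sign chains and Bernoulli revelation give maximum-norm lower bounds (Diakonikolas et al., 2026; Anonymous, 2026). Under an average residual, a solver may leave one link unsatisfied at little cost. Appendix C couples the links across all length scales to obtain a sharp bound.

## 3 Learning the final reply: mechanism and guarantees

We first reduce the residual to a forecasting problem at each state. We then solve that problem optimally and compare the result with separate estimation.

**Setting.** Let $S$ be a finite or countable state space, $\mu$ any distribution on $S$, and $C=[0,1]^S$. The map $T:C\to C$ satisfies
$$\|T(x)-T(x')\|_\infty\le\gamma\|x-x'\|_\infty,$$
with $\gamma=1$ unless stated otherwise. This norm includes states of zero probability. Write $\|\cdot\|_q$ for the $L^q(\mu)$ norm and $\mathrm{res}_q(x)=\|x-T(x)\|_q$.

In round $t$ the solver submits $x_t\in C$. The *sample oracle* draws $s_t\sim\mu$ independently of the past and returns $(s_t,Y_t)$. Given the past and $s_t$, the label $Y_t$ has mean $T(x_t)(s_t)$ and variance at most $\sigma^2$. Put $V=1+\sigma^2$. Our algorithms do not know $\mu$.

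A *bracket* $f$ is a pair $f^-\le f^+$ in $C$. It contains $z$ if $f^-\le z\le f^+$, and its width is $\|f^+-f^-\|_q$. A model class $\mathcal F$ is a finite family of brackets. It *describes* $T$ if every value $T(x)$ lies in one of them. For example, if the values lie in a bounded $P$-parameter family that is uniformly Lipschitz in its parameters, then width $\varepsilon$ requires $\log|\mathcal F|=O(P\log(1/\varepsilon))$.

### 3.1 Rate-limited queries and shrinking tubes

Fix radii $\frac12=R_1\ge\dots\ge R_{N+1}\ge0$, and set $r_t=R_t-R_{t+1}$. Let $\Pi_J$ denote projection onto an interval $J$. Given forecasts $y_t\in C$, define
$$x_1\equiv\tfrac12,\qquad x_{t+1}(s)=\Pi_{[x_t(s)-r_t,\;x_t(s)+r_t]}\,y_t(s),\qquad \hat x=x_{N+1}.\tag{1}$$
We use two schedules:

- **(a)** For $\gamma=1$, take $R_t=(N+1-t)/(2N)$.
- **(b)** For $\gamma<1$, take $R_t=\frac12(1-\lambda)^{t-1}$, where $\lambda=(\ln N)/N$ is assumed to lie in $(0,(1-\gamma)/2]$.

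The *tube* of a bracket is
$$J_t^f(s)=[f^-(s)-\gamma R_t,\ f^+(s)+\gamma R_t].$$
Whatever the forecasts, $\|x_t-\hat x\|_\infty\le R_t$. Therefore
$$f\text{ contains }T(\hat x)\quad\Longrightarrow\quad T(x_t)(s)\in J_t^f(s)\ \text{ for all }t,s.\tag{2}$$
Let $h_t^f(s)=\Pi_{J_t^f(s)}y_t(s)-y_t(s)$ be the correction that moves the forecast into the tube.

**Lemma 1** (Pointwise transfer). *For every forecast sequence and bracket $f$, put*
$$b(s)=\Big[\operatorname{dist}\big(\hat x(s),[f^-(s),f^+(s)]\big)-\tfrac1{2N}\Big]_+ .$$
*Under schedules (a) and (b), respectively, every state satisfies*
$$b(s)^3\le\frac3N\sum_{t=1}^Nh_t^f(s)^2,\qquad\quad b(s)^2\le\frac{2\lambda}{1-\gamma}\sum_{t=1}^Nh_t^f(s)^2 .$$

Errors at other states do not appear. The inequalities can thus be integrated against any distribution, which is why no coverage is needed (Appendix A).

### 3.2 Optimal sample complexity

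The bracket containing $T(\hat x)$ is unknown during the run, and depends on the run itself. We therefore test each forecast against all tubes at once.

**Algorithm 1.** Start with weights $w_1^f=1$ for $f\in\mathcal F$. For $t=1,\dots,N$:

1. At each state $s$, let $y_t(s)$ be the smallest $y\in[0,1]$ satisfying
$$\sum_f w_t^f\big(\Pi_{J_t^f(s)}y-y\big)=0.\tag{3}$$
2. Submit $x_t$ and observe $(s_t,Y_t)$.
3. For each $f$, put $\theta=h_t^f(s_t)/(6V)$ and $\xi=\theta\,(Y_t-y_t(s_t))$, and set
$$w_{t+1}^f=w_t^f\big(1+\xi+\tfrac12\xi^2-\tfrac12V\theta^2\big).$$
4. Compute $x_{t+1}$ by (1).

The weights stay positive (Appendix B). A root of (3) exists because its left side is continuous, nonnegative at $0$ and nonpositive at $1$. Fix $\eta\in(0,1)$ and write $\Lambda=\ln(2|\mathcal F|/\eta)$.

**Lemma 2** (One budget for the trajectory). *With probability at least $1-\eta$, every $f\in\mathcal F$ containing $T(\hat x)$ satisfies*
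$$\sum_{t=1}^N\|h_t^f\|_2^2\le24V\Lambda .$$

The lemma makes no claim that $y_t$ is close to $T(x_t)$. It controls only the part of the error that can affect the output. Combining the two lemmas gives the main result.

**Theorem 3** (Fixed points without coverage). *For every $\mu$, $T$ and $\mathcal F$, the following holds with probability at least $1-\eta$, simultaneously for all $f\in\mathcal F$ containing $T(\hat x)$.*

*(a) Under schedule (a), for every $q\ge3$,*
$$\mathrm{res}_q(\hat x)\le\|f^+-f^-\|_q+\frac1{2N}+\Big(\frac{72V\Lambda}{N}\Big)^{1/q}.$$

*(b) Under schedule (b),*
$$\mathrm{res}_2(\hat x)\le\|f^+-f^-\|_2+\frac1{2N}+\Big(\frac{48V\Lambda\ln N}{(1-\gamma)N}\Big)^{1/2}.$$

The bracket width enters with coefficient one. Only the final value $T(\hat x)$ has to lie in the class, and such a bracket always exists when $\mathcal F$ describes $T$.

**Theorem 4** (Lower bounds). *Both statements apply to randomized adaptive solvers that know $\mu$.*

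*(a) For integers $L\ge1$ and $N\ge VL$, there are a distribution $\mu$ and a class of $2^L$ zero-width brackets with the following property. For every $N$-round solver, some constant map described by the class and some sample oracle force*
$$\mathrm{res}_q(\hat x)\ge\tfrac12\big(VL/(64N)\big)^{1/q}\quad\text{for all }q\ge1$$
*with probability greater than $1/3$.*

*(b) There is an absolute $c>0$ such that, for every $0<\varepsilon<c$, the following holds for arbitrarily large $d$. With $\sigma=1$ and $\mu$ uniform on $d$ states, every solver using at most $cd/(\varepsilon^3\ln(1/\varepsilon))$ rounds has $\mathrm{res}_3(\hat x)>\varepsilon$ with probability at least $3/4$ on some instance.*

Consider classes of a given size $|\mathcal F|\ge2$ that describe $T$ with $L^3$ width at most $\varepsilon/2$. For small $\varepsilon$ and success probability $2/3$, Theorems 3(a) and 4(a) determine the minimax number of samples needed for $\mathrm{res}_3\le\varepsilon$:
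$$\Theta\Big(\frac{(1+\sigma^2)\log|\mathcal F|}{\varepsilon^3}\Big).$$
Constant maps are ordinary regression problems. In this worst-case sense, solving the equation costs no more than estimating one function.

Theorem 4(b) shows that the cubic exponent does not depend on having rare states. For uniform $\mu$, a constant map can be learned from $\widetilde O(d/\varepsilon^2)$ samples. A general nonexpansive map needs $\widetilde\Theta(d/\varepsilon^3)$, where the upper bound is Theorem 3 with a grid of brackets.

### 3.3 The price of separate estimation

Algorithm 1 merges learning with iteration. The modular alternative treats the estimator as a black box. An *estimation oracle* with constant $A\ge1$ accepts a query $x$ and an integer $n\ge1$. It charges $n$ samples and returns any $v$ with
$$\|v-T(x)\|_2^2\le A/n .$$
This is the form of a least-squares guarantee, with $A$ playing the role of $V\log|\mathcal F|$.

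**Theorem 5** (Complexity of separate estimation). *Run (1) for $k$ steps with schedule (a), taking $y_t$ to be an arbitrary estimate $v_t$ clipped to $[0,1]$. On every realized history,*
$$\mathrm{res}_3(\hat x)\le\frac1{2k}+\Big(\frac3k\sum_{t=1}^k\|v_t-T(x_t)\|_2^2\Big)^{1/3}.\tag{4}$$
*For $0<\varepsilon\le2^{-7}$, a total cost of $50A/\varepsilon^4$ therefore suffices for $\mathrm{res}_2\le\mathrm{res}_3\le\varepsilon$.*

*Conversely, every randomized solver with budget below $2^{-26}A/\varepsilon^4$ has $\mathrm{res}_2>\varepsilon$ with probability at least $3/4$ on some instance with uniform $\mu$. The solver may choose all queries and sample sizes adaptively.*

The hard instances have $O(\varepsilon^{-2}\log(A/\varepsilon))$ states. For small $\varepsilon$ and $A\ge\varepsilon^{-3}$, a grid of at most $e^A$ brackets describes them with width $\varepsilon/2$. Algorithm 1 then solves the same equations from $O(A/\varepsilon^3)$ unit-variance samples. Relying only on the estimator's accuracy thus loses a factor of order $1/\varepsilon$.

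This loss concerns cost. It does not limit the accuracy that can eventually be reached.

**Proposition 6** (Coefficient one in mean square). *Suppose every estimate has $L^2(\mu)$ error at most $\delta$. For each integer $K\ge1$, a deterministic rule that knows neither $\mu$ nor $\delta$ makes $K^{4K}$ queries such that a uniformly chosen query $x$ satisfies*
$$\big(\mathbb E\,\mathrm{res}_2(x)^2\big)^{1/2}\le\delta+2/K .$$

The coefficient cannot be lowered: for $\delta\le\frac12$, the reply $\frac12$ is valid for both constant maps $\frac12\pm\delta$.

## 4 Discussion and Conclusion

The norm that makes a map stable and the norm in which it can be learned need not be comparable. A speed limit on the queries confines the effect of each error to its own state. Forecasting against tubes then pays for the model class only once.

The results have three limits. First, a small residual under $\mu$ says nothing about states that $\mu$ misses, so conclusions about policies still require coverage. Second, the iterates generally leave the model class, and Algorithm 1 maintains one weight per bracket. Its guarantee is statistical, whereas (4) needs only a regression routine. Third, optimality for the sample oracle is proved for $q\ge3$. For nonexpansive maps in $L^2$, our bounds do not decide whether the exponent $1/3$ can be raised toward the regression exponent $1/2$.

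## References

Anonymous. One edge is enough: Error-preserving repair for stochastic fixed-point iteration. Submitted to ICLR 2027, 2026.

A. Antos, C. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

M. Bravo, R. Cominetti, and M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Mathematical Programming*, 2019.

M. Bravo and J. P. Contreras. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. *Mathematical Programming*, 2026.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 2012.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

J. Diakonikolas, C. Guzmán, and D. Martínez-Rubio. Oracle complexity of stochastic fixed-point equations with nonexpansive maps. arXiv:2609.09524, 2026.

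G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

J. Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.

J. Lee and E. K. Ryu. Finite-time bounds for average-reward fitted Q-iteration. *NeurIPS*, 2025.

R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

J. C. Perdomo. Revisiting the predictability of performative, social events. arXiv:2503.11713, 2025.

N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.

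V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

T. Xie and N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

**Guide to the appendix.** Appendix A treats the deterministic transfer, and Appendix B analyzes the learner. Appendix C contains all lower bounds. Appendix D proves Proposition 6.

## A Pointwise transfer

*Proof of Lemma 1.* Fix a state and drop it from the notation. By symmetry we may assume $\hat x>f^+$. Set
$$a_t=x_t-f^+-R_t.$$
Then $a_1\le0$ and $a_{t+1}-a_t=x_{t+1}-x_t+r_t\in[0,2r_t]$.

If $a_{t+1}>a_t$, the projection in (1) did not land on its lower endpoint. Hence $y_t\ge x_{t+1}$, and
$$|h_t^f|\ge x_{t+1}-f^+-\gamma R_t=a_{t+1}+R_{t+1}-\gamma R_t.\tag{5}$$

Under schedule (a), put $r=1/(2N)$ and $b_t=[a_t-r]_+$. Then $b_1=0$ and $b_{N+1}=b$. Whenever $b_t$ increases, (5) gives $|h_t^f|\ge b_{t+1}$, so
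$$b_{t+1}^3-b_t^3\le3b_{t+1}^2\cdot2r\le\tfrac3N(h_t^f)^2.$$
Summing proves the first claim.

Under schedule (b), suppose $[a_t]_+$ increases. Then (5) gives $|h_t^f|\ge a_{t+1}+(1-\gamma)R_t/2$, and hence $(h_t^f)^2\ge2(1-\gamma)a_{t+1}R_t$. Since $r_t=\lambda R_t$,
$$[a_{t+1}]_+^2-[a_t]_+^2\le4\lambda R_ta_{t+1}\le\frac{2\lambda}{1-\gamma}(h_t^f)^2 .$$
Sum over $t$. Finally $R_{N+1}\le e^{-\lambda N}/2=1/(2N)$, so $b\le[a_{N+1}]_+$. □

*Proof of the upper bound in Theorem 5.* Apply Lemma 1 with $N=k$ and $f^-=f^+=T(\hat x)$. By (2),
$$|h_t^f|\le|y_t-T(x_t)|\le|v_t-T(x_t)|$$
at every state. Integration and Minkowski's inequality give (4). Taking $k=\lceil1/\varepsilon\rceil$ and $n=\lceil24A/\varepsilon^3\rceil$ makes each term at most $\varepsilon/2$, with $kn\le50A/\varepsilon^4$. □

## B Statistical guarantees

*Proof of Lemma 2.* Let $\psi(\xi)=1+\xi+\xi^2/2$. Then
$$\psi(\xi)\ge\tfrac12,\qquad\psi(\xi)\psi(-\xi)=1+\xi^4/4\ge1.$$
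Fix $t$ and $f$, and condition on the past and on $s_t$. Abbreviate $h=h_t^f(s_t)$, $y=y_t(s_t)$ and $z=T(x_t)(s_t)$. The tube meets $[0,1]$, so $|h|\le1$.

The weight is multiplied by $\beta=\psi(\xi)-\kappa$, where
$$\kappa=V\theta^2/2=h^2/(72V)\le1/72.$$
In particular $\beta\ge35/72$. Since $\mathbb E(Y_t-y)^2\le V$, we have
$$\mathbb E\xi=\theta(z-y),\qquad\mathbb E\xi^2/2\le\kappa.$$

*Total weight.* These bounds give $\mathbb E\beta\le1+\theta(z-y)$. By (3), the $w_t^f$-weighted sum of the numbers $\theta$ is zero. Thus $\sum_fw_t^f$ is a nonnegative supermartingale starting at $|\mathcal F|$. With probability at least $1-\eta/2$,
$$w_{N+1}^f\le e^\Lambda\quad\text{for all }f.\tag{6}$$

*Individual weights.* Call $f$ *valid at $t$* if $T(x_t)(s)\in J_t^f(s)$ for all $s$. This event is determined before $s_t$ is drawn. On it, $z$ lies in the interval onto which $y$ is projected, so $h(z-y)\ge h^2$. Also
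$$\frac1\beta=\frac1{\psi(\xi)}+\frac{\kappa}{\psi(\xi)\beta}\le\psi(-\xi)+5\kappa .$$
Consequently, when $f$ is valid at $t$,
$$\mathbb E\,\frac1\beta\le1-\frac{h^2}{6V}+6\kappa=1-\frac{h^2}{12V}.$$
Averaging over $s_t$ bounds the expectation of $1/\beta$ given the past by $\exp(-\|h_t^f\|_2^2/(12V))$. Hence
$$Z_n^f=\mathbf 1\{f\text{ is valid at }1,\dots,n\}\;\frac1{w_{n+1}^f}\exp\Big(\frac1{12V}\sum_{t\le n}\|h_t^f\|_2^2\Big)$$
is a nonnegative supermartingale with $Z_0^f=1$. By Markov's inequality and a union bound, $Z_N^f\le e^\Lambda$ for all $f$ with probability at least $1-\eta/2$.

By (2), any bracket containing $T(\hat x)$ was valid at every round. For such a bracket, multiplying the last bound by (6) gives $\sum_t\|h_t^f\|_2^2\le24V\Lambda$. Both events hold for all $f$ simultaneously, so the bracket may depend on the run. □

*Proof of Theorem 3.* If $f$ contains $T(\hat x)$, then pointwise
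$$|\hat x-T(\hat x)|\le(f^+-f^-)+\tfrac1{2N}+b.$$
Under schedule (a), Lemmas 1 and 2 and the bound $b\le1$ give $\|b\|_q^q\le\|b\|_3^3\le72V\Lambda/N$. Under schedule (b), they give $\|b\|_2^2\le48V\Lambda\lambda/(1-\gamma)$. Apply Minkowski's inequality. □

## C Lower bounds

Each proof draws a random instance. Averaging then supplies a fixed instance with at least the same failure probability.

### C.1 Constant maps

*Proof of Theorem 4(a).* Give each of the states $1,\dots,L$ mass $V/(8N)$, and give state $0$ the remainder. Let $T\equiv z$, where $z(0)=\frac12$ and the other coordinates are independent fair bits. The class consists of these $2^L$ functions.

The oracle returns $Y=\frac12+VB\,(z(s)-\frac12)$, with an independent $B\sim\mathrm{Bernoulli}(1/V)$. This label is unbiased and has variance at most $\sigma^2/4$.

A given bit is revealed during the run with probability at most $1/8$. If it is not revealed, the output misses it by at least $\frac12$ with conditional probability at least $\frac12$. The number $X\le L$ of missed bits thus has mean at least $7L/16$, which implies $\Pr\{X\ge L/8\}\ge5/14>1/3$. On this event, $\mathrm{res}_q^q\ge2^{-q}VL/(64N)$ for all $q\ge1$. □

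### C.2 A chain coupled across scales

We work on $[-1,1]^S$. Passing to $[0,1]^S$ halves residuals, estimation errors and noise, so admissible oracles remain admissible.

Let $W\ge2$ be a power of two, $m$ a multiple of four, and $\alpha\in\{1,\frac12\}$. There are $2W$ groups of $m$ states, and $\mu$ is uniform. Each state has an independent fair sign $\omega_s$.

The *score* $c_i(x)$ is the positive part of the $(m/4)$-th smallest number among $\{\omega_sx(s):s\text{ in group }i\}$. Define $\varphi_0=1$ and, for $1\le i\le2W$,
$$\varphi_i(x)=\max_{j\ge i}c_j(x),\qquad a_i(x)=\max_{1\le\ell\le i}\min\{\varphi_{i-\ell}(x),\ \varphi_i(x)+\ell^{-\alpha}\}.$$
Set $T(x)(s)=\omega_sa_i(x)$ on group $i$. Order statistics, maxima and minima preserve the Lipschitz constant one, and $0\le a_i\le1$. So $T$ is a nonexpansive self-map.

Call $x$ *$p$-confined* if $c_i(x)=0$ for all $i>p$. Let $a_i^{[p]}(x)$ be the value of $a_i(x)$ computed with those scores replaced by zero. It depends only on $x$ and the signs in the first $p$ groups, and it equals $a_i(x)$ when $x$ is $p$-confined. For $i>p$, only lags $\ell\ge i-p$ contribute, so
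$$a_i^{[p]}(x)\le(i-p)^{-\alpha}.\tag{7}$$

**Lemma 7** (Residual of a confined point). *Let $q=1+1/\alpha$. If $x$ is $(W-1)$-confined, then $\mathrm{res}_q(x)^q\ge2^{-12}/W$ after rescaling to $[0,1]^S$.*

*Proof.* The sequence $\varphi_i$ is nonincreasing, from $\varphi_0=1$ to $\varphi_W=0$. Put
$$g_i=a_i-\varphi_i=\max_{1\le\ell\le i}\min\{\varphi_{i-\ell}-\varphi_i,\ \ell^{-\alpha}\}.$$
At least a quarter of group $i$ has $\omega_sx(s)\le c_i\le\varphi_i$. These states have residual at least $g_i$. Before rescaling,
$$\mathrm{res}_q^q\ge\frac1{8W}\sum_ig_i^q.\tag{8}$$

Call a dyadic interval $I=(u,v]\subseteq(0,W]$ *heavy* if $\varphi_u-\varphi_v>|I|^{-\alpha}$. The interval $(0,W]$ is heavy, and no unit interval is. Starting from $(0,W]$, bisect heavy intervals until none remain. Let $\mathcal H$ be the collection of intervals that were bisected.

The final intervals partition $(0,W]$. Each is one half of some $I\in\mathcal H$, and $\varphi$ drops across it by at most $2|I|^{-\alpha}$. The total drop is one, so
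$$\sum_{I\in\mathcal H}|I|^{-\alpha}\ge\tfrac14.\tag{9}$$

For $I=(u,v]\in\mathcal H$, let $I^+=(v,v+|I|]\subseteq(0,2W]$. If $i\in I^+$, the lag $\ell=i-u\le2|I|$ shows that $g_i\ge|I|^{-\alpha}/2$. A given $i$ lies in $I^+$ for at most one $I$ of each length. Summing a geometric series, and using $q\alpha=1+\alpha$ and $q\le3$, gives
$$\sum_{I\in\mathcal H:\ i\in I^+}|I|^{-1-\alpha}\le2(2g_i)^q\le16g_i^q.$$
Summed over $i$, the left side equals the sum in (9). Thus $\sum_ig_i^q\ge1/64$. Insert this in (8); rescaling costs a further factor of at most $8$. □

### C.3 Estimation oracles

*Proof of the lower bound in Theorem 5.* Take $\alpha=1$, so $q=2$. Let $W$ be the largest power of two with $2^{-12}/W>\varepsilon^2$. Then $W\ge2^{-13}/\varepsilon^2\ge2$, and the solver's budget $N$ is below $AW^2$.

We define an ideal interaction with a pointer starting at $p_0=0$. On request $(x_t,n_t)$, set
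$$L_t=\lfloor n_t/(AW)\rfloor,\qquad p_t=p_{t-1}+L_t.$$
Reply with $\omega_sa_i^{[p_{t-1}]}(x_t)$ on groups $i\le p_t$, and with zero elsewhere. The budget ensures $p_t\le W-1$ throughout.

If $x_t$ is $p_{t-1}$-confined, then by (7) the squared error of this reply is at most
$$\frac1{2W}\sum_{j>L_t}j^{-2}\le\frac1{W(L_t+1)}<\frac A{n_t}.$$
The real oracle gives the ideal reply in this case and the exact value otherwise. It is therefore always admissible.

In the ideal interaction, groups are revealed in order, and each advance of the pointer is decided before the new signs are read. Given the solver's randomness and the signs revealed so far, the next point is fixed and the unrevealed signs remain independent and fair. An unrevealed group has positive score only if more than $3m/4$ of its products $\omega_sx(s)$ are positive. By Hoeffding's inequality, this has probability at most $e^{-m/8}$.

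There are at most $N+1$ points, including the output. Let $m$ be the least multiple of four with $m\ge8\ln(8W(N+1))$. With probability at least $3/4$, every point is confined to the groups revealed before it was chosen. The real and ideal interactions then coincide, and Lemma 7 gives $\mathrm{res}_2(\hat x)>\varepsilon$. □

### C.4 Sample oracles with a uniform distribution

*Proof of Theorem 4(b).* Take $\alpha=\frac12$, so $q=3$. Let $W$ be the largest power of two with $2^{-12}/W>\varepsilon^3$. Put
$$d=2Wm,\qquad H=\sum_{j\le2W}\frac1j,\qquad \tau=\Big\lfloor\frac d{16H}\Big\rfloor.$$
It suffices to defeat solvers with $N\le(W-1)\tau$ rounds, since this number has order $d/(\varepsilon^3\ln(1/\varepsilon))$ for large $m$.

Use the deterministic pointer $p_t=\lfloor(t-1)/\tau\rfloor$, which is at most $W-1$ for $t\le N+1$. Suppose $s_t$ lies in group $i$. The ideal label is
$$Y_t=\begin{cases}\omega_{s_t}a_i^{[p_t]}(x_t),&i\le p_t,\\[2pt] (i-p_t)B_t\,\omega_{s_t}a_i^{[p_t]}(x_t),&i>p_t,\end{cases}$$
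where $B_t$ is a fresh Bernoulli variable of mean $1/(i-p_t)$.

If $x_t$ is $p_t$-confined, this label is unbiased, and (7) bounds its second moment by one. The real oracle uses it in that case and returns the exact value otherwise.

Say that $s_t$ is *exposed* if $i>p_t$ and $B_t=1$. Exposures are independent of the signs and of the solver. Their number in any one group is a sum of independent indicators with mean at most $\tau(m/d)H\le m/16$. By Chernoff's bound, it exceeds $m/8$ with probability at most $e^{-m/48}$.

Fix $t\le N+1$ in the ideal interaction, with $x_{N+1}$ denoting the output. Condition on the sampled states, the Bernoulli variables, the solver's randomness, the exposed signs, and the signs of the first $p_t$ groups. This fixes $x_t$, and all other signs remain independent and fair.

Consider a group beyond $p_t$ with at most $m/8$ exposures. Its score is positive only if more than $5m/8$ of its unexposed products are positive. By Hoeffding's inequality, this has probability at most $e^{-m/32}$.

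Thus every $x_t$ is $p_t$-confined except with probability at most $2W(N+2)e^{-m/48}$. Since $N\le2W^2m$, this is at most $1/4$ for all sufficiently large $m$. Outside this event the two interactions coincide, and Lemma 7 gives $\mathrm{res}_3(\hat x)>\varepsilon$. □

## D Coefficient one in mean square

*Proof of Proposition 6.* Put $G=1/(2K)$ and $M=K^4$. Index the queries lexicographically by $n\in\{1,\dots,M\}^K$. A *level-$j$ block* consists of the indices that share their first $j$ entries. The queries are
$$x_n=\tfrac12+\sum_{j=1}^Ku_j(n),\qquad u_j(n)\in[-G,G]^S,$$
with $u_j$ constant on level-$j$ blocks.

Let $y_n$ be the estimate clipped to $[0,1]$, and set $g_n=x_n-y_n$. Write $\bar g_j$ for the average of $g$ over the current level-$j$ block, so that $\bar g_K=g$.

At the start of each level-$(j-1)$ block, reset $u_j$ to zero. After each level-$j$ block, replace it statewise by
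$$u_j'=\Pi_{[-G,G]}(u_j-\kappa\bar g_j),\qquad\kappa=G/\sqrt M.$$

Fix a state, and let $\mathbb E$ denote the average over $n$. For any $u^*\in[-G,G]$, the online-gradient inequality (Zinkevich, 2003) and $|\bar g_j|\le1$ give
$$\bar g_j(u_j-u^*)\le\frac{(u_j-u^*)^2-(u_j'-u^*)^2}{2\kappa}+\frac\kappa2.$$
Sum this within each level-$(j-1)$ block, taking $u^*=-G\operatorname{sign}(\bar g_{j-1})$. The result is
$$\mathbb E[g\,u_j]\le-G\,\mathbb E|\bar g_{j-1}|+G/\sqrt M.\tag{10}$$

For the analysis only, define at the fixed state
$$\zeta_j=\Pi_{[-jG,\,jG]}\Big(T\big(\tfrac12+\textstyle\sum_{i\le j}u_i\big)-\tfrac12\Big).$$
Then $\zeta_0=0$, $\zeta_K=T(x)-\frac12$, and $\zeta_j$ is constant on level-$j$ blocks. It is the median of three numbers, each of which changes by at most $G$ from level $j-1$ to level $j$. Thus $|\zeta_j-\zeta_{j-1}|\le G$, and
$$\mathbb E[g(\zeta_j-\zeta_{j-1})]\ge-G\,\mathbb E|\bar g_j|.\tag{11}$$

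Subtract (11) from (10) and sum over $j$. The block averages telescope, leaving
$$\mathbb E[g\,(x-T(x))]\le G\,\mathbb E|g|+K^{-2}.$$

Now integrate over $\mu$, and let $\rho^2=\mathbb E\,\mathrm{res}_2(x)^2$. Since $g=(x-T(x))-(y-T(x))$, Cauchy–Schwarz gives
$$\rho^2-\delta\rho\le G(\rho+\delta)+K^{-2}.$$
If $\rho>\delta+2G+1/K$, then $\rho(\rho-\delta-G)>G\delta+K^{-2}$, a contradiction. Hence $\rho\le\delta+2/K$. □
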